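\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sk}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Exact alignment of correlated deep networks\\ via soft layerwise matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuron alignment is the problem of matching the hidden units of two neural networks so that their weights can be compared or averaged. It is NP-hard. A standard heuristic, optimal transport fusion, visits the layers in order and at each one solves either an assignment problem (hard alignment) or its entropic regularization (soft alignment). We analyze this heuristic on two networks of width $n$, depth $L$ and input dimension $d$ whose random weights have correlation $\rho$ up to hidden permutations. For fixed $\rho\in(0,1)$, hard alignment needs $d=\Theta(\log n)$: below this order it correctly matches at most $n^{0.49}$ neurons in every layer. Soft alignment at a fixed temperature, followed by one backward pass, recovers all permutations exactly once $d\gtrsim\log^{(L)}n$, the $L$-fold iterated logarithm. Beyond depth $\log^*n$ a constant $d$ suffices, namely $(1-\rho^2)^{-d}\gtrsim\rho^{-2}\log(2/\rho)$. We prove matching lower bounds for the forward pass, the first for all bounded inverse temperatures and the second for all temperatures at or above the Bayes temperature. To our knowledge, the heuristic was previously known to succeed only when the first layer can be matched on its own, which requires $d=\Omega(\log n)$.
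\end{abstract}

\tableofcontents

\section{Introduction}

Neuron alignment, also called weight matching or re-basin \cite{SJ20,AHS23}, asks for a relabeling of the hidden units of one network that brings its weights as close as possible to those of another. Relabeling does not change the function a network computes, but it decides whether an entrywise comparison of two networks means anything.

Alignment is the first step of model fusion \cite{SJ20,IGG24} and of matched averaging in federated learning \cite{WYS20}. It underlies the study of linear mode connectivity \cite{ESSN22,AHS23}, and it is used to test whether one model was derived from another \cite{ZAKL25}. It also arises for implicit neural representations \cite{NSF24,HCU26}, which have only a few input coordinates.

Given two networks with weight matrices $A_1,\dots,A_L$ and $B_1,\dots,B_L$, the weight matching problem is
\begin{equation}\label{eq:obj}
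\max_{P_1,\dots,P_L}\ \sum_{\ell=1}^L\ip{A_\ell}{P_\ell B_\ell P_{\ell-1}^\top},
\end{equation}
where the $P_\ell$ are permutation matrices and $P_0=I$ because the inputs are shared. Problems of this form are NP-hard \cite{AHS23}. The optimal transport fusion method of Singh and Jaggi \cite{SJ20} handles one layer at a time. With weights as features and the squared Euclidean cost, it sets $\Pi_0=I$ and
\begin{equation}\label{eq:otf}
\Pi_\ell=\arg\max_{\Pi}\ \ip{\Pi}{A_\ell\Pi_{\ell-1}B_\ell^\top}-\frac1{\beta_\ell}\sum_{i,k}\Pi_{ik}\log\Pi_{ik},
\end{equation}
where $\Pi$ ranges over doubly stochastic matrices. The choice $\beta_\ell=\infty$ is called \emph{hard} alignment, and a finite inverse temperature $\beta_\ell$ gives \emph{soft} alignment.

Hard alignment was the original default, and it can fail on hand-built examples \cite{AHS23}. Later experiments found that soft alignment can be markedly better \cite{IGG24}. As far as we know, two basic questions have had no theoretical answer. When does \eqref{eq:otf} find the right permutations? And can blurring each layer's solution succeed where solving each layer exactly fails? We study both questions on random instances with a planted solution.

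\subsection{Correlated network model}

\begin{definition}\label{def:model}
Let $n_0=d$ and $n_1=\dots=n_L=n$. For $\ell\in[L]$, let $A_\ell,\tilde B_\ell\in\R^{n_\ell\times n_{\ell-1}}$. The pairs of corresponding entries are independent copies of a pair $(\xi,\xi')$ with mean zero, unit variances and correlation $\rho\in(0,1)$. Given latent permutation matrices $\Pi^*_1,\dots,\Pi^*_L$ and $\Pi_0^*=I_d$, we observe
\[
A_\ell\quad\text{and}\quad B_\ell=(\Pi^*_\ell)^\top\tilde B_\ell\,\Pi^*_{\ell-1},\qquad \ell\in[L].
\]
The model is \emph{Gaussian} if $(\xi,\xi')$ is jointly normal. It is \emph{$K$-subgaussian} if $\E e^{t\xi}$ and $\E e^{t\xi'}$ are at most $e^{K^2t^2/2}$ for all $t$. We write $\sigma^2=1-\rho^2$.
\end{definition}

This describes two independently perturbed copies of a randomly initialized, bias-free network, one of which has had its neurons shuffled. Unit variance is only a normalization, since rescaling a layer amounts to rescaling $\beta_\ell$. The readout layer is not used and is omitted.

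We measure a coupling by its \emph{overlap} $\ip{\Pi_\ell}{\Pi_\ell^*}\in[0,n]$. For a permutation this is the number of correctly matched neurons.

The first layer of the Gaussian model is the database alignment problem. There, linear assignment is exact with high probability if $d\log(1/\sigma^2)\ge(4+\epsilon)\log n$ \cite{DCK19}, and for fixed $\rho$ the order $d\asymp\log n$ is needed by any method \cite{DCK19,WWXY22}. Once one layer is matched exactly, the next is the same problem in dimension $n$, which is easy. What remains open is the regime in which the first layer cannot be matched on its own.

\subsection{Main Results}

Let $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log(\log^{(j)}n)\}$, and let $\log^*n$ be the least $j$ with $\log^{(j)}n=1$. We assume $L=n^{o(1)}$ throughout.

\begin{theorem}\label{thm:main}
Consider the Gaussian model with fixed $\rho\in(0,1)$. There are absolute constants $C,c>0$ such that the following hold with high probability.
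\begin{itemize}
\item If
\begin{equation}\label{eq:c1}
d\ge C\rho^{-2}\max\{\log(2/\rho),\ \log^{(L)}n\},
\end{equation}
then soft alignment at one fixed temperature, followed by a backward pass (Algorithms~\ref{alg:fwd} and~\ref{alg:bwd}), outputs $\Pi_1^*,\dots,\Pi_L^*$.
\item If
\begin{equation}\label{eq:c2}
d\log(1/\sigma^2)\le c\log n,
\end{equation}
then hard alignment has overlap at most $n^{0.49}$ in every layer.
\item If $d$ is fixed, $L>\log^*n$ and
\begin{equation}\label{eq:c3}
\sigma^{-2d}\ge C\rho^{-2}\log(2/\rho),
\end{equation}
then the soft algorithm, with a separate temperature in the first layer, outputs $\Pi_1^*,\dots,\Pi_L^*$.
\end{itemize}
\end{theorem}

Thus depth does not change the order of the input dimension that hard alignment needs, while each extra layer applies one more logarithm to the requirement for soft alignment. By \eqref{eq:c3}, a single input coordinate is enough when $\sigma$ is below an absolute constant. The first statement extends to subgaussian weights and to all $\rho\ge n^{-1/3}$, and for $L\ge2$ the output is the unique solution of \eqref{eq:obj} (Theorem~\ref{thm:soft}).

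Both sufficient conditions have converses for the forward pass. The order $\log^{(L)}n$ is necessary for every bounded schedule $(\beta_\ell)$ (Theorem~\ref{thm:depth}). Condition \eqref{eq:c3} is necessary, up to the value of $C$, for every schedule with $\beta_\ell\le\rho/\sigma^2$ (Theorem~\ref{thm:sharp}). For these schedules the critical input dimension is therefore
\[
(2+o(1))\,\rho^{-2}\log(1/\rho)\qquad\text{as }\rho\to0.
\]

These results concern random weights and not trained ones. The lower bounds apply to the one-pass procedure \eqref{eq:otf} in the stated temperature ranges. They do not cover the repeated coordinate ascent of \cite{AHS23}. We have not optimized constants.

\subsection{Key ideas and techniques for analysis}

Suppose the latent permutations are identities. Given $\Pi_{\ell-1}=\Pi$, the score $(A_\ell\Pi B_\ell^\top)_{ik}$ has mean $\rho\tr\Pi$ when $i=k$. When $i\ne k$ it has mean zero and variance $\|\Pi\|_F^2$. So the value of a coupling to the next layer is governed by the ratio $\tr\Pi/\|\Pi\|_F$. A permutation has $\|\Pi\|_F=\sqrt n$ and needs about $\sqrt n$ correct matches before it helps. A diffuse coupling can have $\|\Pi\|_F=O(1)$, and then a large constant overlap already helps.

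For the positive result we show that one soft step exponentiates the overlap and keeps the squared Frobenius norm below twice the overlap. The row and column normalizations are implicit and depend on the whole layer, but three applications of Jensen's inequality control them well enough.

For hard alignment we must keep the overlap below $\sqrt n$, which is much stronger than showing it is $o(n)$. In the first layer we use a change of measure that swaps nearby neurons. In later layers, many fixed points would force many small dual variables in the assignment problem. We rule this out by leaving those neurons out and exhibiting a short alternating path.

The converses for soft alignment need precise estimates. We show that every entry of a soft coupling is within a factor $1+o(1)$ of an explicit Gaussian kernel. The argument is dimension-free and rests on the fact that a nearly doubly stochastic matrix with good expansion needs almost no rescaling.

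\subsection{Further Related Work}

\paragraph{Network alignment} Other approaches to \eqref{eq:obj} include coordinate ascent \cite{AHS23}, gradient descent through a Sinkhorn layer \cite{GMD23} and learned aligners \cite{NSF24}. Ferbach et al.~\cite{FGGD24} use layerwise optimal transport to prove linear mode connectivity of sufficiently wide independent networks. There is no planted correspondence to recover in their setting.

\paragraph{Random graph matching} Two consecutive hidden layers form a bipartite graph matching instance, and the amplification we exploit has antecedents there. Ding, Ma, Wu and Xu \cite{DMWX21} showed that a weak vertex feature becomes a strong signature when one compares its empirical distributions over neighborhoods, because the fluctuations are correlated for true pairs. Repeated amplification reaches constant correlation in the work of Mao, Rudelson and Tikhomirov \cite{MRT23}, and it drives the message passing and tree recursions of \cite{PSSZ22,GMS24}. The closest result is that of Ding and Li \cite{DL22}, who match Gaussian Wigner matrices at any constant correlation in time $n^{C(\rho)}$ by growing features from a constant number of guessed seeds. These purpose-built methods could plausibly be adapted to a single layer. They give no guarantee for \eqref{eq:otf}.

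\paragraph{Partially correct seeds} One hard matching step is known to succeed from a data-independent permutation with $\Omega(\sqrt{n\log n})$ correct matches \cite{YXL21,ABT24}. Lemma~\ref{lmm:deep} gives a converse for exact linear assignment with a nearly matching exponent.

\subsection{Notation and Organization}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $P$, put $P(I,J)=\sum_{i\in I,k\in J}P_{ik}$. Logarithms are natural. Limits are taken as $n\to\infty$, and $n$ is always assumed large enough. ``With high probability'' means with probability tending to one.

Section~\ref{sec:warm} gives an informal calculation. Section~\ref{sec:alg} states the algorithms and their guarantees, which together imply Theorem~\ref{thm:main}. Section~\ref{sec:pf} contains the proofs, and Appendix~\ref{app} lists standard inequalities.

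\section{Warm-up: The first two layers}\label{sec:warm}

This section is heuristic, except for the two classical identities \eqref{eq:mehler} and \eqref{eq:mehler2}. Take the Gaussian model with identity permutations, and let $x_j,y_j\in\R^d$ be the rows of $A_1$ and $B_1$. For $c\in[0,1)$ and $\theta=c/(1-c^2)$, the Mehler kernel on $\R^2$ is
\begin{equation}\label{eq:mehler}
M_c(x,y)=\frac{1}{\sqrt{1-c^2}}\exp\Big(\theta xy-\frac{\theta c}{2}(x^2+y^2)\Big)=\sum_{r\ge0}c^rh_r(x)h_r(y),
\end{equation}
where the $h_r$ are the orthonormal Hermite polynomials. It is the density of a standard normal pair with correlation $c$ relative to an independent pair. Hence, for independent standard normal $g,g'$,
\begin{equation}\label{eq:mehler2}
\E M_c(x,g)=1,\qquad \E[M_c(g,g')M_{c'}(g,g')]=\frac1{1-cc'}.
\end{equation}

This kernel is the entropic coupling of two Gaussian distributions \cite{JMPC20}. We therefore expect $(\Pi_1)_{jl}\approx\frac1n\prod_{r\le d}M_c(x_{jr},y_{lr})$ with $\theta=\beta_1$. The second-layer score then becomes
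\[
(A_2\Pi_1B_2^\top)_{ik}\approx\sum_{\alpha\in\mathbb N^d}c^{|\alpha|}\,\mu_i(h_\alpha)\,\nu_k(h_\alpha),
\]
where $h_\alpha$ is a product of Hermite polynomials and
\[
\mu_i=\frac1{\sqrt n}\sum_j(A_2)_{ij}\delta_{x_j},\qquad \nu_k=\frac1{\sqrt n}\sum_l(B_2)_{kl}\delta_{y_l}.
\]
The signed measure $\mu_i$ records how neuron $i$ spreads its weight over the first layer, and it does not depend on how that layer is labeled. The coefficients $\mu_i(h_\alpha)$ and $\nu_k(h_\alpha)$ have correlation $\rho^{|\alpha|+1}$ if $i=k$ and are uncorrelated otherwise. So soft alignment compares these profiles without ever constructing them.

At $c=\rho$, identity \eqref{eq:mehler2} suggests $\tr\Pi_1\approx\|\Pi_1\|_F^2\approx\sigma^{-2d}$. For small $\beta$, repeating the calculation suggests
\[
\tr\Pi_{\ell+1}\approx\exp(\beta\rho\tr\Pi_\ell),\qquad \|\Pi_{\ell+1}\|_F^2\approx\exp(\beta^2\|\Pi_\ell\|_F^2).
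\]
At $\beta=\rho$ both quantities follow the map $t\mapsto e^{\rho^2t}$. Its unstable fixed point is of order $\rho^{-2}\log(1/\rho)$, which explains \eqref{eq:c3}. Above that point the iterates grow like a tower of exponentials, which explains the iterated logarithms.

\section{Layerwise alignment algorithms}\label{sec:alg}

\subsection{Preliminary definitions}

For $D\in\R^{n\times n}$ there is a unique doubly stochastic matrix of the form
\begin{equation}\label{eq:sink}
\Sk(D)_{ik}=\frac1n\exp(D_{ik}-u_i-v_k).
\end{equation}
It maximizes $\ip{D}{\Pi}-\sum\Pi_{ik}\log\Pi_{ik}$ over doubly stochastic matrices \cite[Chapter 4]{PC19}. Adding a constant to a row or column of $D$ does not change $\Sk(D)$.

\begin{algorithm}[ht]
\caption{Forward pass (optimal transport fusion \cite{SJ20})}\label{alg:fwd}
\begin{algorithmic}[1]
\STATE {\bf Input:} weights $(A_\ell,B_\ell)$ and inverse temperatures $\beta_\ell\in(0,\infty]$, for $\ell\in[L]$.
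\STATE Set $\Pi_0=I_d$.
\FOR{$\ell=1,\dots,L$}
\STATE If $\beta_\ell<\infty$, set $\Pi_\ell=\Sk(\beta_\ell A_\ell\Pi_{\ell-1}B_\ell^\top)$.
\STATE If $\beta_\ell=\infty$, let $\Pi_\ell$ be a permutation matrix $P$ maximizing $\ip{P}{A_\ell\Pi_{\ell-1}B_\ell^\top}$.
\ENDFOR
\STATE {\bf Output:} $\Pi_1,\dots,\Pi_L$.
\end{algorithmic}
\end{algorithm}

When $d$ is small, the early soft couplings stay diffuse even if the later ones are nearly exact. The next step recovers the early layers from the last one.

\begin{algorithm}[ht]
\caption{Backward pass}\label{alg:bwd}
\begin{algorithmic}[1]
\STATE {\bf Input:} weights $(A_\ell,B_\ell)$ for $\ell\in[L]$, and the coupling $\Pi_L$.
\STATE Let $\hat P_L$ be a permutation matrix $P$ maximizing $\ip{P}{\Pi_L}$.
\FOR{$\ell=L,\dots,2$}
\STATE Let $\hat P_{\ell-1}$ be a permutation matrix $P$ maximizing $\ip{P}{A_\ell^\top\hat P_\ell B_\ell}$.
\ENDFOR
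\STATE {\bf Output:} $\hat P_1,\dots,\hat P_L$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Cost]
The two passes use a constant number of matrix products, one matrix scaling and one linear assignment per layer, whatever the value of $\rho$. The analysis treats the scaling as exact.
\end{remark}

\subsection{Soft alignment at a fixed temperature}

\begin{theorem}[Performance guarantee of soft alignment]\label{thm:soft}
For every $K$ there are $\kappa,C_0>0$ such that the following holds in the $K$-subgaussian model. Assume $\rho\ge n^{-1/3}$ and
\[
d\ge C_0\rho^{-2}\max\{\log(2/\rho),\ \log^{(L)}n\},
\]
and set $\beta_\ell=\kappa\rho$ for all $\ell$. Then with probability $1-O(L/n)$ we have $\ip{\Pi_L}{\Pi_L^*}\ge n-1/n$ and $\hat P_\ell=\Pi_\ell^*$ for all $\ell$. If $L\ge2$, then with the same probability this output is the unique maximizer of \eqref{eq:obj}.
\end{theorem}

\subsection{Hard alignment}

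\begin{theorem}[Failure of hard alignment]\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following holds in the Gaussian model, where $\rho$ and $d$ may depend on $n$. Assume $d\log(1/\sigma^2)\le c_0\log n$, and set $\beta_\ell=\infty$ for all $\ell$. Then with high probability
\[
\ip{\Pi_\ell}{\Pi^*_\ell}\le n^{0.49}\ \text{ for all }\ell\ge1,\qquad
\ip{A_\ell}{\Pi_\ell B_\ell\Pi_{\ell-1}^\top}=O(n^{3/2}\sqrt{\log n})\ \text{ for all }\ell\ge2.
\]
\end{theorem}

For fixed $\rho$, each layer $\ell\ge2$ contributes $(1+o(1))\rho n^2$ to \eqref{eq:obj} at the planted solution. So hard alignment also attains only a vanishing fraction of the optimal value. By the result of \cite{DCK19} quoted in the introduction, the condition of the theorem is tight for fixed $\rho$, up to the value of $c_0$.

\subsection{Few inputs: Critical dimension and critical depth}

Given the first-layer weights and a uniform prior, the posterior probability of a permutation $P$ is proportional to $\exp(\beta_*\ip{P}{A_1B_1^\top})$, where $\beta_*=\rho/\sigma^2$. We call $1/\beta_*$ the Bayes temperature.

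\begin{theorem}[Critical dimension]\label{thm:sharp}
There are absolute constants $C_1,c_1>0$ such that the following hold with high probability in the Gaussian model with fixed $\rho$ and $d$.
\begin{enumerate}
\item[(a)] Assume $\sigma^{-2d}\ge C_1\rho^{-2}\log(2/\rho)$ and $L>\log^*n$. Set $\beta_1=\beta_*$ and $\beta_\ell=\kappa\rho$ for $\ell\ge2$. Then the conclusions of Theorem~\ref{thm:soft} hold.
\item[(b)] Assume $\sigma^{-2d}\le c_1\rho^{-2}\log(2/\rho)$, and fix any schedule with $\beta_\ell\le\beta_*$. Then $\ip{\Pi_\ell}{\Pi_\ell^*}\le\rho^{-2}\log(2/\rho)$ for all $\ell\in[L]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Critical depth]\label{thm:depth}
For every $\bar\beta<\infty$ there is $c>0$ such that the following holds in the Gaussian model, for any $\rho$. If $\beta_\ell\le\bar\beta$ for all $\ell$ and $d\le c\log^{(L)}n$, then $\ip{\Pi_L}{\Pi_L^*}\le2\sqrt n$ with high probability.
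\end{theorem}

In particular, for fixed $d$ a bounded schedule needs $\log^*n-O(1)$ layers to reach a linear overlap. This matches Theorem~\ref{thm:sharp}(a) up to an additive constant.

\section{Analysis}\label{sec:pf}

Both algorithms are equivariant under relabeling of the second network, so we take every $\Pi^*_\ell$ to be the identity. Put $\tau_\ell=\tr\Pi_\ell$ and $F_\ell=\|\Pi_\ell\|_F^2$. In particular, $\tau_0=F_0=d$.

Since $(A_\ell,B_\ell)$ is independent of $\Pi_{\ell-1}$, we may condition on the earlier layers and work in the following \emph{one-step setting}. The matrix $\Pi$ is deterministic, $m\times m$ and doubly stochastic, so $\|\Pi\|\le1$. The matrices $A,B\in\R^{n\times m}$ have i.i.d.\ entry pairs as in Definition~\ref{def:model}, with rows $a_i$ and $b_k$. We write
\[
D=\beta A\Pi B^\top,\quad \Pi'=\Sk(D),\quad \tau=\tr\Pi,\quad F=\|\Pi\|_F^2,\quad \tau'=\tr\Pi',\quad F'=\|\Pi'\|_F^2 .
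\]
By Lemma~\ref{lmm:hw} and a union bound, with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:tail}
\max_{i,k}\big|a_i^\top\Pi b_k-\rho\tau\ind{i=k}\big|\le K_2\big(\sqrt{F\log n}+\log n\big).
\end{equation}
We first derive the theorems from four one-step lemmas and then prove the lemmas.

\subsection{Proof of Theorem~\ref{thm:soft}}

\begin{lemma}[Amplification]\label{lmm:amp}
Let $\rho\ge n^{-1/3}$ and $\beta=\kappa\rho$, where $\kappa=\kappa(K)$ is small enough. Put $s=\beta\rho\tau$. Each of the following holds with probability $1-O(1/n)$.
\begin{enumerate}
\item[(a)] If $F\le2\tau$ and $20\le s\le\log n$, then $\tau'\ge e^{s/2}$ and $F'\le2\tau'$.
\item[(b)] If $F\le2\tau$ and $s\ge\log n$, then $\tau'\ge n^{0.9}$.
\item[(c)] If $F\le2\tau$ and $s\ge12\log n$, or if $m=n$ and $\tau\ge n^{0.9}$, then $\tau'\ge n-1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
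For later use we start from any layer $j<L$ at which
\begin{equation}\label{eq:start}
F_j\le2\tau_j,\qquad \tau_j\ge C_0\rho^{-2}\max\{\log(2/\rho),\ \log^{(L-j)}n\},
\end{equation}
and we assume $\beta_\ell=\kappa\rho$ only for $\ell>j$. The theorem is the case $j=0$.

Let $s_\ell=\kappa\rho^2\tau_\ell$ and $s_*=\max\{20,\,4\log(12/(\kappa\rho^2))\}$. We claim that for each $j\le\ell\le L-1$, one of the following holds:
\begin{enumerate}
\item[(i)] $F_\ell\le2\tau_\ell$ and $s_\ell\ge\max\{s_*,\,12\log^{(L-\ell)}n\}$;
\item[(ii)] $\ell\ge1$ and $\tau_\ell\ge n^{0.9}$.
\end{enumerate}
For large $C_0$, (i) holds at $\ell=j$. Let $\ell\le L-2$. If (ii) holds at $\ell$, or if (i) holds with $s_\ell\ge\log n$, then Lemma~\ref{lmm:amp}(b,c) gives (ii) at $\ell+1$. Otherwise Lemma~\ref{lmm:amp}(a) gives $F_{\ell+1}\le2\tau_{\ell+1}$ and
\[
s_{\ell+1}\ge\kappa\rho^2e^{s_\ell/2}\ge12e^{s_\ell/4}\ge\max\{s_\ell,\ 12\log^{(L-\ell-1)}n\},
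\]
which is (i) at $\ell+1$. This proves the claim. At $\ell=L-1$, Lemma~\ref{lmm:amp}(c) applies in either case and gives $\tau_L\ge n-1/n$. The total failure probability is $O(L/n)$.

Every diagonal entry of $\Pi_L$ now exceeds $1/2$, so $\hat P_L=I$. For $\ell\ge2$, apply \eqref{eq:tail} to $(A_\ell^\top,B_\ell^\top)$ with $\Pi=I_n$. Since $\rho n\ge n^{2/3}$, every diagonal entry of $A_\ell^\top B_\ell$ exceeds every off-diagonal entry. By downward induction, $\hat P_\ell=I$ for all $\ell$.

Finally, let $L\ge2$ and consider permutations $(P_\ell)$ that move $r\ge1$ neurons in total. Each moved neuron displaces a whole row or column of one of the $n\times n$ layers. So the induced permutation matrix $R$, acting on the list of all weights, moves $N\ge nr/2$ entries. Let $a$ and $b$ list the weights of the two networks. The objective differs from its planted value by $2a^\top Hb$, where $H=(R-I)/2$ satisfies $\|H\|\le1$ and $\|H\|_F^2=-\tr H=N/2$. Lemma~\ref{lmm:hw} with $t=\rho/(2K_1)$ gives
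\[
\PP\{a^\top Hb\ge0\}\le e^{-\rho^2N/(8K_1)}\le e^{-rn^{1/3}/(16K_1)}.
\]
There are at most $(Ln^2)^r$ such tuples of permutations, and a union bound over them and over $r$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Call an $n\times n$ permutation matrix $P$ \emph{scrambled} if $\tr P\le n^{0.49}$ and $\tr P^2\le n^{0.95}$. The second condition limits the number of $2$-cycles, which would otherwise inflate the variance of the diagonal scores. In the Gaussian model all optimal assignments below are almost surely unique.

\begin{lemma}[First layer]\label{lmm:first}
Under the assumptions of Theorem~\ref{thm:hard}, $\Pi_1$ is scrambled with probability $1-n^{-\Omega(1)}$.
\end{lemma}

\begin{lemma}[Later layers]\label{lmm:deep}
Let $P$ be a deterministic scrambled permutation matrix, and let $A,B\in\R^{n\times n}$ be Gaussian with any correlation $\rho\in(0,1)$. Then the optimal assignment for $APB^\top$ is scrambled with probability $1-n^{-\Omega(1)}$, uniformly in $P$ and $\rho$.
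\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By the two lemmas and $L=n^{o(1)}$, with high probability every $\Pi_\ell$ is scrambled. For $\ell\ge2$, \eqref{eq:tail} then shows that all entries of $A_\ell\Pi_{\ell-1}B_\ell^\top$ are $O(\sqrt{n\log n})$. The quantity $\ip{A_\ell}{\Pi_\ell B_\ell\Pi_{\ell-1}^\top}$ is a sum of $n$ of these entries.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:sharp} and~\ref{thm:depth}}

In the Gaussian one-step setting, take a singular value decomposition $\Pi=U\operatorname{diag}(\lambda)V^\top$. Put $x_i=U^\top a_i$, $y_k=V^\top b_k$ and $\theta_r=\beta\lambda_r$, so that $D_{ik}=\sum_r\theta_rx_{ir}y_{kr}$. Define $c_r\in[0,1)$ by $c_r/(1-c_r^2)=\theta_r$, and let
\[
M_{ik}=\prod_{r=1}^mM_{c_r}(x_{ir},y_{kr}),\qquad \Gamma=\beta\rho\tau+\beta^2F .
\]

\begin{lemma}[Kernel approximation]\label{lmm:kernel}
For every $\bar\beta<\infty$ there are $\gamma>0$ and $C_2\ge1$ such that the following holds. If $\beta\le\bar\beta$ and $\Gamma\le\gamma\log n$, then with probability at least $1-n^{-\gamma}$,
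\[
\max_{i,k}\Big|\frac{n\Pi'_{ik}}{M_{ik}}-1\Big|=o(1),\qquad \tau'=(1+o(1))\E M_{11},\qquad F'=(1+o(1))\E M_{12}^2,
\]
and $\max\{\tau',F'\}\le2e^{C_2\Gamma}$. The $o(1)$ terms are bounded in terms of $n$ and $\bar\beta$ only.
\end{lemma}

In the first layer we may take $U=V=I_d$, and all $c_r$ equal one number $c$. For fixed $d$ and bounded $\beta_1$, the lemma and \eqref{eq:mehler2} give
\begin{equation}\label{eq:layer1}
\tau_1=(1+o(1))(1-c\rho)^{-d},\qquad F_1=(1+o(1))(1-c^2)^{-d}.
\end{equation}
Below we write $G_\ell=\max\{\tau_\ell,F_\ell\}$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) The choice $\beta_1=\beta_*$ gives $c=\rho$, so $\tau_1$ and $F_1$ both equal $(1+o(1))\sigma^{-2d}$. Since $\log^{(L-1)}n=1$, condition \eqref{eq:start} holds at $j=1$ when $C_1$ is large enough. The proof of Theorem~\ref{thm:soft} applies from there.

(b) Take $C_2$ from Lemma~\ref{lmm:kernel} with $\bar\beta=1$, and let $G_*=\rho^{-2}\log(2/\rho)/(4C_2)$. Choose $c_1\le1/(8C_2)$ so small that the inequality $1\le c_1\rho^{-2}\log(2/\rho)$ forces $\rho\le1/(16C_2)$. Then $\beta_*\le4\rho/3\le1$.

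Since $\beta_1\le\beta_*$, we have $c\le\rho$, and \eqref{eq:layer1} gives $G_1\le2\sigma^{-2d}\le G_*$. If $G_\ell\le G_*$, then the next step has $\Gamma\le4\rho^2G_*$, which does not grow with $n$. Lemma~\ref{lmm:kernel} yields
\[
G_{\ell+1}\le2e^{4C_2\rho^2G_*}=4/\rho\le G_*.
\]
The total failure probability is at most $Ln^{-\gamma}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Write $z_j=\log^{(j)}n$. Choose $c<1$ so small that
\[
(\bar\beta+\bar\beta^2)c\le\min\{\gamma,1/(2C_2)\}\quad\text{and}\quad e^{1/c}\ge4/c^2.
\]
Since $d\ge1$, we have $z_L\ge1/c>1$. Hence $z_{j-1}=e^{z_j}\ge e^{1/c}$ for $1\le j\le L$.

By assumption $G_0\le cz_L$. Suppose $G_\ell\le cz_{L-\ell}$ for some $\ell<L$. The next step has $\Gamma\le(\bar\beta+\bar\beta^2)cz_{L-\ell}\le\gamma\log n$, so Lemma~\ref{lmm:kernel} gives
\[
G_{\ell+1}\le2e^{z_{L-\ell}/2}=2\sqrt{z_{L-\ell-1}}\le cz_{L-\ell-1}.
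\]
At $\ell=L-1$ the middle expression is $2\sqrt n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lmm:amp}}

We use three deterministic bounds on the map $\Sk$.

\begin{lemma}\label{lmm:jensen}
Let $D\in\R^{n\times n}$, $\Pi'=\Sk(D)$ and $Z=n^{-2}\sum_{i,k}e^{D_{ik}}$.
\begin{enumerate}
\item[(i)] $\tr\Pi'\ge\exp(\tr D/n)/Z$.
\item[(ii)] If all row and column averages of $D$ are at least $-1$, then $\Pi'_{ik}\le e^2Ze^{D_{ik}}/n$.
\item[(iii)] If $D_{ii}-D_{ik}\ge6\log n$ for all $i\ne k$, then $\tr\Pi'\ge n-1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u,v$ be as in \eqref{eq:sink}, with averages $\bar u,\bar v$. The probability distribution $\Pi'/n$ on pairs has uniform marginals, so Jensen's inequality gives
\[
\bar u+\bar v=\sum_{i,k}\frac{\Pi'_{ik}}n(u_i+v_k)\le\log\sum_{i,k}\frac{\Pi'_{ik}}ne^{u_i+v_k}=\log Z .
\]
For (i), apply Jensen's inequality again:
\[
\tr\Pi'=\frac1n\sum_ie^{D_{ii}-u_i-v_i}\ge\exp(\tr D/n-\bar u-\bar v).
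\]
For (ii), the row constraint gives $e^{u_i}=\frac1n\sum_ke^{D_{ik}-v_k}\ge e^{-1-\bar v}$. Likewise $v_k\ge-1-\bar u$. Hence $u_i+v_k\ge-2-\log Z$.

For (iii), put $g=6\log n$ and $\mathcal H=-\sum\Pi'_{ik}\log\Pi'_{ik}$. Comparing $\Pi'$ with $I$ in the variational problem gives $\mathcal H\ge g(n-\tr\Pi')$. The Gibbs variational inequality, applied to each row, gives
\[
\mathcal H\le\tfrac g2(n-\tr\Pi')+n\log(1+ne^{-g/2}).
\]
Therefore $\frac g2(n-\tr\Pi')\le n^2e^{-g/2}=1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:amp}]
Let $\Delta=\beta K_2(\sqrt{F\log n}+\log n)$. By \eqref{eq:tail}, we may assume $|D_{ik}-s\ind{i=k}|\le\Delta$ for all $i,k$. Note that $F\le2\tau$ implies
\begin{equation}\label{eq:b2}
\beta^2F\le2\kappa s .
\end{equation}

We begin with (c). Under its first hypothesis, \eqref{eq:b2} and $\log n\le s/12$ give $\Delta\le s/4$ for small $\kappa$. Under its second, $F\le n$ and $\rho\ge n^{-1/3}$ give $s\ge\kappa n^{0.9-2/3}\ge12\log n$ and
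\[
\Delta/s=O\big(n^{1/2+1/3-0.9}\sqrt{\log n}\big)=o(1).
\]
In both cases $D_{ii}-D_{ik}\ge s/2\ge6\log n$ for $i\ne k$, and Lemma~\ref{lmm:jensen}(iii) applies.

For (a) and (b) we may now assume $F\le2\tau$ and $s\le12\log n$, so that $\Delta=O(\log n)$. Put $W=e^{s/200}$ and take $\kappa\le1/(3200K_1)$. Lemma~\ref{lmm:hw} and \eqref{eq:b2} give
\[
\E e^{4D_{12}}\le W^2,\qquad \E e^{2(D_{11}-s)}\le W^2.
\]
Each of the following four events has probability $1-O(1/n)$.
\begin{itemize}
\item The average $Y=n^{-2}\sum_{i\ne k}e^{2D_{ik}}$ is at most $2W$. Indeed, $\E Y\le W$. Terms with disjoint index pairs are independent, so $\operatorname{Var}Y\le4W^2/n$, and Chebyshev's inequality applies.
\item $\frac1n\sum_ie^{D_{ii}-s}\le2W$. This also follows from Chebyshev's inequality.
\item $\tr D/n\ge s-1$. The $D_{ii}$ are independent, and a Chernoff bound with parameter $n^{-1/2}$ gives failure probability at most $\exp(-\sqrt n+K_1\beta^2F)$.
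\item All row and column averages of $D$ are at least $-1$. The average of row $i$ is
\[
\frac{D_{ii}}n+\frac{\beta\sqrt{n-1}}{n}\,a_i^\top\Pi\bar b,\qquad \bar b=\frac1{\sqrt{n-1}}\sum_{k\ne i}b_k.
\]
The vector $\bar b$ is independent of $a_i$ and has independent $K$-subgaussian coordinates. By Lemma~\ref{lmm:hw}, this average is $O(\log n/\sqrt n)$ for all $i$ simultaneously. Columns are handled in the same way.
\end{itemize}
On these events, $Z\le\sqrt Y+2We^s/n\le2W(1+e^s/n)$. Lemma~\ref{lmm:jensen}(i) gives
\[
\tau'\ge\frac{e^{s-1}}{2W(1+e^s/n)}\ge\frac{\min\{e^s,n\}}{11W}.
\]
If $\log n\le s\le12\log n$, this is at least $n^{0.94}/11\ge n^{0.9}$, which proves (b).

If $20\le s\le\log n$, it is at least $e^{s/2}$. In that case also $Z\le4W$, so Lemma~\ref{lmm:jensen}(ii) gives
\[
\sum_{i\ne k}(\Pi'_{ik})^2\le e^4Z^2Y\le32e^4W^3\le e^{s/2}\le\tau'.
\]
Since $\sum_i(\Pi'_{ii})^2\le\tau'$, we get $F'\le2\tau'$, which proves (a).
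\end{proof}

\subsection{Proof of Lemmas~\ref{lmm:first} and~\ref{lmm:deep}}

\begin{proof}[Proof of Lemma~\ref{lmm:first}]
Write the rows of $A_1$ and $B_1$ as $x_i$ and $y_i=\rho x_i+\sigma z_i$, with all $x_i,z_i$ independent and standard normal in $\R^d$. Let $\pi$ be the permutation maximizing $\sum_i\ip{x_i}{y_{\pi(i)}}$.

\emph{Cells.} With probability at least $1-n^{-2}$, all $x_i$ lie in the ball of radius $R=\sqrt d+\sqrt{6\log n}$. Put $h=\sigma\sqrt{\log n}/(20\rho)$. We claim that for small $c_0$ this ball can be partitioned into $N\le n^{0.1}$ cells of diameter at most $h$. Note that $\rho^2d\le d\log(1/\sigma^2)\le c_0\log n$.
\begin{itemize}
\item If $\rho\le10^{-3}$, then $4R^2\rho^2\le(8c_0+48\rho^2)\log n\le\sigma^2\log n/400$. So $2R\le h$, and one cell suffices.
\item If $\rho>10^{-3}$, then $d\le10^6c_0\log n$ and $R\le4\sqrt{\log n}$. The volumetric covering bound gives $N\le(1+4R/h)^d\le(321/\sigma)^d\le n^{0.1}$.
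\end{itemize}
Condition on such $x_1,\dots,x_n$, and let $Q_i$ be the set of $j$ for which $x_j$ lies in the same cell as $x_i$.

\emph{Swapping.} Exchanging $y_i$ and $y_j$ multiplies the conditional density of $(y_1,\dots,y_n)$ by
\[
R_{ij}=\exp\big(-\rho\sigma^{-2}\ip{x_i-x_j}{y_i-y_j}\big),
\]
and it replaces $\pi$ by $(i\,j)\circ\pi$. By a change of variables, for all $i$ and $j$, including $j=i$,
\begin{align}
\PP\{\pi(i)=j\}&=\E\big[\ind{\pi(i)=i}R_{ij}\big],\label{eq:swap1}\\
\PP\{\pi^2(i)=j\}&\ge\E\big[\ind{\pi^2(i)=i,\ \pi(i)\notin\{i,j\}}R_{ij}\big].\label{eq:swap2}
\end{align}
For $j\in Q_i$, the variable $-\log R_{ij}$ is normal with mean at most $\log n/400$ and variance at most $\log n/200$. So the event $\mathcal G$ that $R_{ij}\ge n^{-1/4}$ for all $i$ and all $j\in Q_i$ has probability at least $1-n^{-2}$.

Multiply \eqref{eq:swap1} and \eqref{eq:swap2} by $1/|Q_i|$, and sum over $j\in Q_i$ and over $i$. Each left side sums to at most $\sum_i1/|Q_i|\le N$. If $i$ lies in a $2$-cycle, then at least half of the $j\in Q_i$ differ from $\pi(i)$, because $i\in Q_i$. Since $\tr\Pi_1^2$ counts fixed points and points in $2$-cycles,
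\[
\E[\mathbf 1_{\mathcal G}\tr\Pi_1^2]\le3n^{1/4}N\le3n^{0.35}.
\]
Markov's inequality gives $\tr\Pi_1\le\tr\Pi_1^2\le n^{0.49}$ with probability $1-O(n^{-0.14})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:deep}]
Put $x_i=a_i$, $y_k=Pb_k$, $X_{ik}=\ip{x_i}{y_k}/\sqrt n$ and $t=\sqrt{2\log n}$. The pairs $(x_i,y_i)$ are i.i.d., and each of these vectors is standard normal in $\R^n$. Call a family $(w_j)$ \emph{regular} if $|\ip{w_j}{w_l}/n-\ind{j=l}|\le\delta$ for all $j,l$, where $\delta=n^{-0.4}$.

\emph{Step 1: a typical event.} For $i\ne k$, direct computation gives $\E X_{ik}=0$, $\operatorname{Var}X_{ik}=1$ and
\[
\E X_{ii}=\frac{\rho\tr P}{\sqrt n},\qquad \operatorname{Var}X_{ii}=1+\frac{\rho^2\tr P^2}n,\qquad \operatorname{Var}(X_{ik}+X_{ki})=2+\frac{2\rho^2\tr P^2}n .
\]
As $P$ is scrambled, these three quantities are $o(1)$, $1+o(1)$ and $2+o(1)$. All the variables are Gaussian quadratic forms whose matrices have norm $O(n^{-1/2})$. By \eqref{eq:quad}, for fixed $z>0$, each entry of $X$ exceeds $zt$ with probability at most $n^{-z^2+o(1)}$. Likewise, for $i\ne k$, the sum $X_{ik}+X_{ki}$ exceeds $zt$ with probability at most $n^{-z^2/2+o(1)}$.

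Note that $1-0.715^2<0.489$ and $2-1.6^2/2<0.9$. By Markov's inequality and Lemma~\ref{lmm:hw}, the following all hold with probability $1-n^{-\Omega(1)}$:
\begin{enumerate}
\item[(E1)] at most $n^{0.489}$ indices $i$ have $X_{ii}>0.715t$;
\item[(E2)] at most $n/4$ rows of $X$ contain an entry above $1.004t$;
\item[(E3)] at most $n^{0.9}$ pairs $i\ne k$ have $X_{ik}+X_{ki}>1.6t$;
\item[(E4)] the families $(x_i)$ and $(y_k)$ are regular.
\end{enumerate}

\emph{Step 2: a hitting estimate.} Let $q=\lceil n^{0.742}\rceil$ and $p=\exp(-n^{0.001})$. For a deterministic regular family $w_1,\dots,w_q$ and a standard normal vector $g$, we claim
\begin{equation}\label{eq:hit}
\PP\Big\{\max_{j\le q}\ip{w_j}{g}/\sqrt n<0.86t\Big\}\le p .
\end{equation}
The variables $\ip{w_j}{g}/\|w_j\|$ have correlations at most $2\delta$. By Slepian's inequality, the left side is at most
\[
\PP\Big\{\sqrt{1-2\delta}\,\max_{j\le q}g_j+\sqrt{2\delta}\,g_0\le\frac{0.86t}{\sqrt{1-\delta}}\Big\}
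\le e^{-1/(4\delta)}+\exp\big(-q\,n^{-0.86^2-o(1)}\big),
\]
where $g_0,\dots,g_q$ are independent standard normals and the first term covers the event $\sqrt{2\delta}g_0<-1$. Since $0.86^2=0.7396$, \eqref{eq:hit} follows.

\emph{Step 3: duality.} Let $\pi$ be the optimal assignment for $X$. By linear programming duality there are $u,v\in\R^n$ with $u_i+v_k\ge X_{ik}$ for all $i,k$, and with equality when $k=\pi(i)$. Suppose $S$ is a set of even size with $u_i+v_i\le z$ for all $i\in S$. Sort $S$ by the value of $u_i$, and let $S_1$ and $S_2$ be its lower and upper halves. Then
\begin{equation}\label{eq:split}
u_i+v_k\le u_k+v_k\le z\qquad\text{for all }i\in S_1,\ k\in S_2 .
\end{equation}

\emph{Step 4: few $2$-cycles.} Suppose $2q$ indices satisfy $u_i+v_i\le0.8t$. By \eqref{eq:split}, there are disjoint sets $S_1,S_2$ of size $q$ with $X_{ik}\le0.8t$ on $S_1\times S_2$. For fixed disjoint sets, the vectors $(y_k)_{k\in S_2}$ are independent of each other and of $(x_i)_{i\in S_1}$. By \eqref{eq:hit} and a union bound, such sets exist together with (E4) with probability at most $n^{2q}p^q\le1/n$.

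Every $2$-cycle $\{i,k\}$ of $\pi$ satisfies $(u_i+v_i)+(u_k+v_k)=X_{ik}+X_{ki}$. So it is either counted in (E3) or contains an index with $u_i+v_i\le0.8t$. Outside the exceptional events, $\pi$ therefore has at most $n^{0.9}+2q$ cycles of length two.

\emph{Step 5: few fixed points.} Let $r=\lceil n^{0.489}\rceil$. For disjoint sets $S_1,S_2$ of size $r$, put $T=[n]\setminus(S_1\cup S_2)$. Let $\pi_T$ be the optimal assignment for the submatrix $X_{T\times T}$, and let
\[
J_0=\{j\in T: X_{j,\pi_T(j)}\le1.004t\}.
\]
Let $\mathcal B(S_1,S_2)$ be the event that $(x_j)_{j\in T}$ and $(y_j)_{j\in T}$ are regular, that $|J_0|\ge n/2$, and that no triple $(i,j,k)\in S_1\times J_0\times S_2$ has both $X_{i,\pi_T(j)}\ge0.86t$ and $X_{jk}\ge0.86t$.

Suppose (E1)--(E4) hold and $\pi$ has more than $n^{0.49}$ fixed points. By (E1), some $2r$ of them satisfy $u_i+v_i=X_{ii}\le0.715t$. Split these into $S_1,S_2$ as in Step 3. Then $\pi$ restricted to $T$ equals $\pi_T$, and $|J_0|\ge n/2$ by (E2). For every $(i,j,k)\in S_1\times J_0\times S_2$,
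\[
X_{i,\pi(j)}+X_{jk}\le(u_i+v_k)+(u_j+v_{\pi(j)})\le0.715t+1.004t<2\cdot0.86t .
\]
So $\mathcal B(S_1,S_2)$ occurs. There are at most $n^{2r}$ pairs of sets, so it suffices to show that $\PP\{\mathcal B(S_1,S_2)\}\le n^{-3r}$ for each fixed pair.

Condition on $(x_j,y_j)_{j\in T}$. This determines $\pi_T$ and $J_0$, and we may assume the regularity and size conditions. We build a set $J\subset J_0$, initially empty, by revealing $x_i$ for $i\in S_1$ one at a time. Before revealing $x_i$, choose $\lfloor n^{0.257}\rfloor$ disjoint blocks of size $q$ in $J_0\setminus J$. Call $i$ \emph{good} if every block contains some $j$ with $X_{i,\pi_T(j)}\ge0.86t$, and in that case add one such $j$ from each block to $J$. The blocks can always be chosen, since $|J|\le rn^{0.257}=o(n)$ and $qn^{0.257}=o(n)$.

By \eqref{eq:hit}, each $i$ fails to be good with conditional probability at most $np$. So with probability at least $1-2^r(np)^{r/2}$, at least half of $S_1$ is good. In that case $|J|\ge\frac r2\lfloor n^{0.257}\rfloor\ge q$.

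The vectors $(y_k)_{k\in S_2}$ are independent of everything revealed so far. By \eqref{eq:hit} again, the probability that $X_{jk}<0.86t$ on all of $J\times S_2$ is at most $p^r$. Hence
\[
\PP\{\mathcal B(S_1,S_2)\}\le2^r(np)^{r/2}+p^r\le n^{-3r}.
\]

Combining the steps, $\pi$ has at most $n^{0.49}$ fixed points, and $\pi^2$ has at most $n^{0.49}+2(n^{0.9}+2q)\le n^{0.95}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lmm:kernel}}

We first show that a matrix that is nearly doubly stochastic and expands well is close to its scaling. Bounds of this kind under a spectral gap assumption are due to Kwok, Lau and Ramachandran \cite{KLR21}. We give a direct proof of the version we need.

\begin{lemma}\label{lmm:scale}
Let $P$ be a positive $n\times n$ matrix whose row and column sums lie in $[1-\delta,1+\delta]$. Suppose $0<4\delta\le\phi\le1$ and
\begin{equation}\label{eq:cond}
P(I,J^c)+P(I^c,J)\ge\phi(|I|+|J|)\qquad\text{whenever }|I|+|J|\le n .
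\end{equation}
Then the doubly stochastic scaling $\Pi'$ of $P$ satisfies $\max_{i,k}|\log(\Pi'_{ik}/P_{ik})|=O(\delta\phi^{-2}\log n)$.
\end{lemma}

\begin{proof}
View the rows and columns as the $2n$ vertices of a bipartite graph with edge weights $P$. Write $\Pi'_{ik}=P_{ik}e^{f(k)-f(i)}$ for a function $f$ on these vertices. Consider a level set $S=\{f\ge z\}$ with $1\le|S|\le n$, consisting of rows $I$ and columns $J$. The row and column sums give
\[
\Pi'(I,J^c)-\Pi'(I^c,J)=|I|-|J|,\qquad P(I,J^c)-P(I^c,J)\le|I|-|J|+\delta|S|.
\]
Subtracting,
\[
\sum_{i\in I,\,k\notin J}P_{ik}\big(1-e^{f(k)-f(i)}\big)+\sum_{i\notin I,\,k\in J}P_{ik}\big(e^{f(k)-f(i)}-1\big)\le\delta|S| .
\]
Every term is nonnegative. Put $\eta=4\delta/\phi\le1$. An edge from $S$ to $\{f<z-\eta\}$ contributes at least $\eta/2$ times its weight, so these edges have total weight at most $\phi|S|/2$. By \eqref{eq:cond}, the edges from $S$ to $\{z-\eta\le f<z\}$ have total weight at least $\phi|S|/2$. Each vertex has weighted degree at most $2$, so
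\[
|\{f\ge z-\eta\}|\ge(1+\phi/4)|S|.
\]
Start from $z=\max f$ and iterate. We find that more than $n$ vertices have $f$ within $O(\eta\phi^{-1}\log n)$ of $\max f$. The same argument for $P^\top$ and $-f$ gives the analogous statement for $\min f$. The two vertex sets intersect, so $\max f-\min f=O(\delta\phi^{-2}\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:kernel}]
Implied constants depend only on $\bar\beta$, and $\gamma$ is chosen last. By \eqref{eq:mehler}, $\log M_{ik}-D_{ik}$ is a row term plus a column term. So $\Pi'$ is the doubly stochastic scaling of $P=(M_{ik}/n)$.

\emph{Step 1: moments.} Define $\bar c<1$ by $\bar c/(1-\bar c^2)=\bar\beta$, and let $\bar h=\bar c/(1+\bar c)<1/2$. With $\zeta=(x_i,y_k)$, we have $\log M_{ik}=\text{const}+\frac12\zeta^\top H\zeta$. The eigenvalues of $H$ are
\[
\theta_r(1-c_r)=\frac{c_r}{1+c_r}\le\bar h\qquad\text{and}\qquad-\theta_r(1+c_r)\ge-2\bar\beta,
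\]
so $\|H\|_F^2\le4\beta^2F$. The covariance of $\zeta$ is the identity if $i\ne k$, and it is at most twice the identity if $i=k$. Therefore
\[
\log M_{ik}-\E\log M_{ik}\overset{\rm law}=\frac12\sum_j\omega_j(g_j^2-1),\qquad \sum_j\omega_j^2\le16\beta^2F,
\]
with independent standard normal $g_j$. Here $-2\bar\beta\le\omega_j\le\bar h$ if $i\ne k$, and $\omega_j\le2\bar h$ if $i=k$. Moreover, since $0\le-\log(1-c_r^2)\le\theta_rc_r\le\theta_r^2$,
\[
-\beta^2F\le\E\log M_{ik}-\beta\rho\tau\ind{i=k}\le0 .
\]

Fix $\epsilon\in(0,1)$ with $2(1+\epsilon)\bar h<1$ and $2\epsilon\bar\beta<1$, and put $p=2+2\epsilon$. For $z\le z_0$ with $z_0\in[0,1)$,
\[
\log\E e^{z(g_1^2-1)/2}=-\tfrac12\big(\log(1-z)+z\big)\le\frac{z^2}{4(1-z_0)}.
\]
It follows that for some $C_2\ge1$,
\begin{equation}\label{eq:mom}
\max\big\{\E M_{12}^{p},\ \E M_{12}^{-\epsilon},\ \E M_{11}^{1+\epsilon}\big\}\le R:=e^{C_2\Gamma}\le n^{C_2\gamma}.
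\end{equation}
By Jensen's inequality, we also have $1/R\le\E M_{11}\le R$ and $1\le\E M_{12}^2\le R$.

\emph{Step 2: row and column sums.} Let $\delta=n^{-\epsilon/8}$. Given $x_i$, the variables $(M_{ik})_{k\ne i}$ are i.i.d.\ with mean one, by \eqref{eq:mehler2}. By \eqref{eq:mz}, \eqref{eq:mom} and Markov's inequality,
\[
\PP\Big\{\Big|\frac1n\sum_{k\ne i}(M_{ik}-1)\Big|>\frac\delta3\Big\}+\PP\Big\{P_{ii}>\frac\delta3\Big\}=O(Rn^{-1-\epsilon}\delta^{-4}).
\]
The same bound holds for columns. So with probability $1-O(Rn^{-\epsilon/2})$, all row and column sums of $P$ lie in $[1-\delta,1+\delta]$ and $\max_iP_{ii}\le\delta$.

\emph{Step 3: expansion.} By Markov's inequality, with probability at least $1-2n^{-2\gamma}$,
\[
\frac1{n^2}\sum_{i\ne k}\big(M_{ik}^p+M_{ik}^{-\epsilon}\big)\le R_1:=n^{2\gamma}R .
\]
Let $|I|+|J|=\mu n$ with $0<\mu\le1$. Define $\mu_0$ by $R_1^{1/p}\mu_0^{1-2/p}=1/8$, so that $\mu_0\ge n^{-O(\gamma)}$.

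If $\mu\le\mu_0$, H\"older's inequality gives $P(I,J)\le\delta\mu n+nR_1^{1/p}\mu^{2-2/p}\le(\delta+1/8)\mu n$. Hence the left side of \eqref{eq:cond} is at least $(1-\delta)\mu n-2P(I,J)\ge\mu n/2$.

If $\mu>\mu_0$, assume by symmetry that $|I|\ge|J|$. Then $I\times J^c$ contains at least $\mu_0n^2/5$ off-diagonal pairs. By convexity of $z\mapsto z^{-\epsilon}$, the average of $M_{ik}$ over these pairs is at least $(5R_1/\mu_0)^{-1/\epsilon}$. So $P(I,J^c)\ge n^{1-O(\gamma)}$.

Thus \eqref{eq:cond} holds with $\phi\ge n^{-O(\gamma)}$. For small $\gamma$, Lemma~\ref{lmm:scale} gives $\Pi'_{ik}=(1+o(1))P_{ik}$ uniformly in $i$ and $k$.

\emph{Step 4: trace and Frobenius norm.} The trace $\tr P$ is an average of $n$ independent copies of $M_{11}$. The average of $M_{ik}^2$ over $i\ne k$ can be written as a convex combination of averages over $\lfloor n/2\rfloor$ disjoint index pairs, and each of those is an average of independent copies of $M_{12}^2$. By \eqref{eq:mz} and \eqref{eq:mom}, both quantities have centered absolute moments of order $1+\epsilon$ that are $O(Rn^{-\epsilon})$.

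So with probability $1-n^{-\epsilon+O(\gamma)}$, each is within $n^{-\gamma}/R$ of its mean, which is a relative error of $o(1)$. Also $\sum_iP_{ii}^2\le\delta\tr P\le2\delta R=o(1)$. Together with Step 3, this proves the estimates for $\tau'$ and $F'$ and shows that both are at most $2R$. For small $\gamma$, the failure probabilities sum to at most $n^{-\gamma}$.
\end{proof}

\appendix
\section{Auxiliary results}\label{app}

The next lemma is a bilinear form of the Hanson--Wright inequality. The proof follows Rudelson and Vershynin \cite{RV13}.

\begin{lemma}\label{lmm:hw}
Let $(a_j,b_j)_{j\le m}$ be independent pairs of centered $K$-subgaussian variables with $\E a_jb_j=\varrho$. There are $K_1,K_2\ge1$, depending only on $K$, such that for $\|H\|\le1$ and $|t|\le1/K_1$,
\[
\E\exp\big(t(a^\top Hb-\varrho\tr H)\big)\le\exp(K_1t^2\|H\|_F^2).
\]
Consequently, $|a^\top Hb-\varrho\tr H|\le K_2(\|H\|_F\sqrt{\log n}+\log n)$ with probability at least $1-n^{-5}$.
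\end{lemma}

\begin{proof}
Suppose first that $a$ and $b$ are independent. By the subgaussian bound, we can replace them in turn by $Kg$ and $Kg'$, where $g,g'$ are independent standard normal vectors. If $s_j$ are the singular values of $H$ and $K^4t^2\le1/2$, this gives
\[
\E e^{ta^\top Hb}\le\prod_j(1-K^4t^2s_j^2)^{-1/2}\le\exp(K^4t^2\|H\|_F^2).
\]
In general, the off-diagonal part of $a^\top Hb$ is the average of $4\sum_{j\in I,\,l\notin I}H_{jl}a_jb_l$ over uniformly random $I\subset[m]$. For fixed $I$ the two subvectors are independent, and passing to a submatrix increases neither norm of $H$. So Jensen's inequality reduces this part to the independent case.

The diagonal part $\sum_jH_{jj}(a_jb_j-\varrho)$ is a sum of independent centered subexponential variables with $|H_{jj}|\le1$, and it satisfies a bound of the same form. The Cauchy--Schwarz inequality combines the two parts. The tail bound follows by Chernoff's method.
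\end{proof}

We also use the following classical facts.
\begin{itemize}
\item For a standard normal vector $g$ and a symmetric matrix $H$, the variable $Q=g^\top Hg-\tr H$ satisfies \cite[Chapter 2]{BLM13}
\begin{equation}\label{eq:quad}
\PP\{Q\ge z\}\le\exp\Big(-\frac{z^2}{2\operatorname{Var}Q+4\|H\|z}\Big),\qquad z>0 .
\end{equation}
\item (Slepian's inequality \cite{Sle62}.) Let $X,Y$ be centered Gaussian vectors with equal variances and $\E X_iX_j\le\E Y_iY_j$ for all $i,j$. Then $\PP\{\max_iX_i\le z\}\le\PP\{\max_iY_i\le z\}$ for all $z$.
\item (Marcinkiewicz--Zygmund and von Bahr--Esseen inequalities \cite[Chapter 2]{Pet95}.) For i.i.d.\ centered $X_1,\dots,X_N$,
\begin{equation}\label{eq:mz}
\E\Big|\frac1N\sum_iX_i\Big|^p\le
\begin{cases}C_pN^{-p/2}\,\E|X_1|^p,&p\ge2,\\ 2N^{1-p}\,\E|X_1|^p,&1\le p\le2.\end{cases}
\end{equation}
\end{itemize}

\end{document}
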